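# Well-Behavedness and Permissibility in the Fundamental Theorem of Statistical Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fundamental Theorem of Statistical Learning is proved under a measurability hypothesis. The classical one, permissibility, asks for a jointly measurable parametrization of the hypothesis space. Krapp and Wirth use well-behavedness instead, which mentions no parameters and asks that two suprema be measurable. We ask whether it reaches any hypothesis space of finite VC dimension that is not part of a permissible one. On standard Borel instance spaces it does not. Every well-behaved space of VC dimension $d$ lies in a canonical permissible space of VC dimension at most $2d+1$, which has the same two suprema and a Borel sample error minimizer. Measurability at the single sample size $2d+2$ already places the space inside a permissible one of finite VC dimension. We also show that, for finite VC dimension, each of the two measurability requirements implies the other. Consequently, hypothesis spaces definable over o-minimal expansions of the reals are always well-behaved.

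## 1 Introduction

In 1971, Vapnik and Chervonenkis [25] proved that relative frequencies converge uniformly over a class of finite VC dimension, provided that two suprema over the class are measurable. In 1984, Pollard [21, Appendix C] and Dudley [7, Chapter 10] gave a structural condition that ensures this once the measures are completed: the class should have a jointly measurable parametrization by an analytic set. Such classes are called *permissible*, or *image admissible Suslin*. In 1989, Blumer, Ehrenfeucht, Haussler and Warmuth [3] characterized PAC learnability by finite VC dimension for classes that they called *well-behaved*. Some hypothesis is needed, since a consistent learner can fail on a class of Borel sets of VC dimension one. This was shown under the Continuum Hypothesis in [3] (see also Pestov [20]), and in ZFC by de Arruda Campos, Fernandes and de Oliveira Rodrigues [5].

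In 2024, Krapp and Wirth [16] isolated the version of well-behavedness needed for agnostic learning. It requires the measurability of a map $U$, the largest gap between true error and sample error, and of a map $V$, the largest gap between the errors on two samples. They point out that this framework could apply to spaces that are not permissible [16, Appendix A.2]. In 2026, Gupta [8] compared the two notions in one direction. He showed that the double-sample events of a permissible space are analytic but need not be Borel.

We study the other direction. Well-behaved spaces that are not permissible are easy to produce, because deleting hypotheses can destroy a parametrization without changing $U$ or $V$ (Example A.1). Such examples add little, since uniform convergence bounds pass to subspaces. The following question, which to our knowledge has not been raised, discounts them:

> *Is every well-behaved hypothesis space of finite VC dimension contained in a permissible hypothesis space of finite VC dimension?*

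We prove that the answer is affirmative on every standard Borel space. The difficulty is that the map $V$ only records what hypotheses do on finite sets, whereas a parametrization must produce each hypothesis as a whole. It is not even apparent that the hypotheses of a well-behaved space have bounded Borel rank, and for infinite VC dimension they need not (Example A.2).

The proof has two main steps. We first extend all realizable samples to total hypotheses in a Borel way. For this we adapt Miller's derivative method [19] for the $G_0$-dichotomy of Kechris, Solecki and Todorcevic [15]. We then show that every Borel function in the pointwise closure of the resulting family is the limit of a sequence from it. This step uses a counting idea of Stern [24] and the theorem of Bourgain, Fremlin and Talagrand [4], which Simon [23] applied to NIP formulas.

Section 2 fixes the framework and states the results that we quote. Section 3 contains the main theorem (Theorem 3.1), whose proof is divided into several implications, and a variant for a single sample size (Theorem 3.11). Section 4 gives applications to Model Theory. In particular, it removes the completeness assumption from [16, Theorem 4.7] and settles the question on well-behavedness at the end of [16, §5]. Open questions are collected in Section 5, and the appendix contains examples.

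## 2 Framework and Preliminaries

Our notation follows [16], and we work in ZFC. We write $\mathbb N=\{1,2,\dots\}$ and $[m]=\{1,\dots,m\}$. For $P\subseteq S\times Y$ and $s\in S$, the section of $P$ at $s$ is $P_s$.

**Unless stated otherwise, the instance space $X$ is a non-empty standard Borel space, and the sample space $Z=X\times\{0,1\}$ carries its Borel $\sigma$-algebra.**

A **hypothesis space** is a non-empty set $\mathcal H\subseteq\{0,1\}^X$. The graph of $h\in\mathcal H$ is $\Gamma(h)\subseteq Z$. For a distribution $\mathbb D$ on $Z$ and a sample $\underline z\in Z^m$, the **true error** (for measurable $h$) and the **sample error** are
$$\mathrm{er}_{\mathbb D}(h)=\mathbb D(Z\setminus\Gamma(h)),\qquad \widehat{\mathrm{er}}_{\underline z}(h)=\tfrac1m\,|\{j\in[m]\mid z_j\notin\Gamma(h)\}|.$$
We set
$$U(\mathcal H,m,\mathbb D)(\underline z)=\sup_{h\in\mathcal H}|\mathrm{er}_{\mathbb D}(h)-\widehat{\mathrm{er}}_{\underline z}(h)|,\qquad V(\mathcal H,m)(\underline z,\underline z')=\sup_{h\in\mathcal H}|\widehat{\mathrm{er}}_{\underline z'}(h)-\widehat{\mathrm{er}}_{\underline z}(h)|.$$

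**Definition 2.1** ([16, Definition 3.2]). The space $\mathcal H$ is **well-behaved** with respect to a set $\mathcal D$ of distributions if all graphs $\Gamma(h)$ are measurable and there is $m_{\mathcal H}$ such that $V(\mathcal H,m)$ and $U(\mathcal H,m,\mathbb D)$ are measurable for all $m\ge m_{\mathcal H}$ and $\mathbb D\in\mathcal D$. The product $\sigma$-algebras are not completed.

**Definition 2.2.** The space $\mathcal H$ is **permissible** if there are a standard Borel space $W$ and a Borel map $\Phi\colon W\times X\to\{0,1\}$ with $\mathcal H=\{\Phi_w\mid w\in W\}$, where $\Phi_w=\Phi(w,\cdot)$. We call $\Phi$ a **parametrization**. Repetitions are allowed.

Pollard lets $W$ be an analytic subset of a compact metric space. This yields the same spaces, as every non-empty analytic set is a continuous image of the Baire space $\mathcal N=\mathbb N^{\mathbb N}$.

We write $\mathrm{vc}(\mathcal H)$ for the VC dimension, and $\pi_{\mathcal H}(m)$ for the largest number of restrictions of $\mathcal H$ to a set of at most $m$ points. The set of **realizable samples** of size $m$ is
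$$T_m(\mathcal H)=\{\underline z\in Z^m\mid \widehat{\mathrm{er}}_{\underline z}(h)=0\text{ for some }h\in\mathcal H\}.$$
The closure $\overline{\mathcal H}$ in the compact space $\{0,1\}^X$ has the same realizable samples as $\mathcal H$, and hence the same VC dimension. The maps $U$ and $V$ do not distinguish $h$ from $1-h$, which leads to the next definition.

**Definition 2.3.** Let $\mathcal H^\pm=\mathcal H\cup\{1-h\mid h\in\mathcal H\}$. The **Borel hull** $\mathcal H^B$ is the set of Borel functions in $\overline{\mathcal H^\pm}$.

We use the following known results.

**Fact 2.4** (Sauer [22], Assouad [1]). *Let $\mathrm{vc}(\mathcal H)\le d$. Then $\pi_{\mathcal H}(m)\le\sum_{i=0}^d\binom mi$. Moreover, if $n=2^{d+1}$ and $h_1,\dots,h_n\in\mathcal H$, then the map $x\mapsto(h_1(x),\dots,h_n(x))$ is not onto $\{0,1\}^n$.*

Thus the VC dimension is finite exactly when $\pi_{\mathcal H}$ is polynomially bounded. Since $2\sum_{i=0}^d\binom{2d+2}{i}<2^{2d+2}$, we also have
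$$\mathrm{vc}(\mathcal H^\pm)\le 2\,\mathrm{vc}(\mathcal H)+1.\tag{2.1}$$

**Fact 2.5** ([14, 8.43, 14.7, 21.6, 28.5]). *The following hold in Polish spaces.*

*(a) A finite product of non-meager sets is non-meager.*

*(b) Analytic and coanalytic sets have the Baire property.*

*(c) (Lusin, Novikov) Finitely many analytic sets with empty intersection have Borel supersets with empty intersection.*

**Fact 2.6** (Rosenthal; Bourgain, Fremlin and Talagrand [4]). *Let $\mathcal F$ be a countable set of Borel functions $X\to\{0,1\}$ in which every sequence has a pointwise convergent subsequence. Then every member of $\overline{\mathcal F}$ is the pointwise limit of a sequence from $\mathcal F$.*

For continuous functions on a Polish space, see [23, Facts 1.3 and 1.5]. The Borel case follows by a change of topology [14, 13.1 and 13.3].

**Fact 2.7** (Matoušek [18, Theorem 4]). *Let $r\ge2$, and let $\mathcal S$ be a set system such that any $n$ of its members divide the ground set into $o(n^r)$ cells. Then there is $N$ with the following property. If $\mathcal G\subseteq\mathcal S$ is finite and any $r$ of its members, not necessarily distinct, have a common point, then some set of at most $N$ points meets all members of $\mathcal G$.*

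From set theory we use Fodor's lemma, the product lemma for forcing, and Shoenfield's theorem that $\boldsymbol\Pi^1_2$ statements are absolute for generic extensions (see [12]).

## 3 Permissibility of the Borel Hull

Our question is answered by the following theorem.

**Theorem 3.1.** *Let $\mathcal H$ be a hypothesis space of Borel functions with $d=\mathrm{vc}(\mathcal H)<\infty$. Fix $a\in X$, and let $\mathbb D_a$ be the uniform distribution on $\{(a,0),(a,1)\}$. The following are equivalent:*

1. *$\mathcal H$ is well-behaved with respect to the set of all distributions.*
2. *$U(\mathcal H,m,\mathbb D_a)$ is Borel for infinitely many $m$.*
3. *$V(\mathcal H,m)$ is Borel for infinitely many $m$.*
4. *$T_m(\mathcal H^\pm)$ is Borel for every $m$.*
5. *$\mathcal H^B$ is permissible, and it has a parametrization $\Phi\colon W\times X\to\{0,1\}$ together with a Borel map $\mathcal A\colon\bigcup_mZ^m\to W$ such that $\Phi_{\mathcal A(\underline z)}$ minimizes $\widehat{\mathrm{er}}_{\underline z}$ over $\mathcal H^B$ for every $\underline z$.*

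*In this case $\mathcal H^B$ is a permissible and well-behaved space that contains $\mathcal H$, has VC dimension at most $2d+1$, and has the same maps $U$ and $V$ as $\mathcal H$.*

**Remark 3.2.** Well-behavedness with respect to any set $\mathcal D$ implies (3). For finite VC dimension, the notion is therefore independent of $\mathcal D$. The proof also shows that one can always take $m_{\mathcal H}=1$. Finite VC dimension is used in (4)⇒(1) and in (4)⇒(5), and both implications fail without it (Example A.2). ⋄

### (1)⇒(2)⇒(3)⇒(4)

**Lemma 3.3.** *Let $\mathcal H$ be a hypothesis space of Borel functions, and write $T_m=T_m(\mathcal H^\pm)$.*

*(a) If $T_m$ is Borel and $k\le m$, then $T_k$ is Borel.*

*(b) $T_m=U(\mathcal H,m,\mathbb D_a)^{-1}(\{\tfrac12\})$.*

*(c) The map $V(\mathcal H,m)$ is determined by $T_{2m}$, and it is Borel if and only if $T_{2m}$ is Borel.*

*Proof.* For (a), pad a sample by repeating its last entry. For (b), note that every hypothesis has true error $\frac12$. Hence $U(\underline z)=\frac12$ exactly when some $h\in\mathcal H$ has sample error $0$ or $1$.

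For (c), let $\underline z^*$ denote $\underline z$ with all labels flipped. Then $V(\underline z,\underline z'^*)=1$ if and only if $(\underline z,\underline z')\in T_{2m}$. Conversely, the value of $V$ at $((x_j,y_j))_{j\le 2m}$ is the maximum of
$$\frac1m\,\Big|\sum_{j>m}|\eta_j-y_j|-\sum_{j\le m}|\eta_j-y_j|\Big|$$
over the finitely many $\eta\in\{0,1\}^{2m}$ with $((x_j,\eta_j))_{j\le2m}\in T_{2m}$. ∎

The implication (1)⇒(2) is trivial, and the lemma gives (2)⇒(3)⇒(4).

### (4)⇒(1)

Under (4), all maps $V(\mathcal H,m)$ are Borel by Lemma 3.3. It remains to recover $U$ from them, which is possible over any measurable space. We replace true errors by averages over a long sample. The same idea underlies the definability results for measures of Karpinski and Macintyre [13] and of Hrushovski and Pillay [11, §4].

**Proposition 3.4.** *Let $X$ be any non-empty set, let $\mathcal H$ have finite VC dimension, and let $\Sigma$ be a $\sigma$-algebra on $Z$ containing all graphs $\Gamma(h)$. Suppose that $V_k=V(\mathcal H,k)$ is $\Sigma^{2k}$-measurable for all large $k$. Then, for every $m$ and every distribution $\mathbb D$ on $\Sigma$,*
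$$U(\mathcal H,m,\mathbb D)(\underline z)=\lim_{n\to\infty}\int V_{nm}(\underline z^{(n)},\underline z')\,d\mathbb D^{nm}(\underline z'),\tag{3.1}$$
*where $\underline z^{(n)}$ consists of $n$ copies of $\underline z$. In particular, $U(\mathcal H,m,\mathbb D)$ is $\Sigma^m$-measurable.*

*Proof.* We first recall the symmetrization bound of [25], which only needs the measurability of $V_k$. For $J\subseteq[k]$, exchanging $z_j$ and $z'_j$ for all $j\in J$ preserves $\mathbb D^{2k}$. For fixed $(\underline z,\underline z')$, Hoeffding's inequality and a union bound show that at most a fraction $2\pi_{\mathcal H}(2k)e^{-k\varepsilon^2/2}$ of these exchanges give $V_k>\varepsilon$. Hence $\mathbb D^{2k}(V_k>\varepsilon)$ obeys the same bound. By Fact 2.4, $\int V_k\,d\mathbb D^{2k}\to0$.

Let $k=nm$ and $G(\underline z')=\int V_k(\underline z',\underline z'')\,d\mathbb D^k(\underline z'')$. The true error is the mean of the sample error, so $|\mathrm{er}_{\mathbb D}(h)-\widehat{\mathrm{er}}_{\underline z'}(h)|\le G(\underline z')$ for every $h\in\mathcal H$. Repeating a sample does not change sample errors. Therefore
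$$|U(\mathcal H,m,\mathbb D)(\underline z)-V_k(\underline z^{(n)},\underline z')|\le G(\underline z')$$
for all $\underline z$ and $\underline z'$. Fix $\underline z$ and integrate over $\underline z'$. The integral in (3.1) then differs from $U(\mathcal H,m,\mathbb D)(\underline z)$ by at most $\int V_k\,d\mathbb D^{2k}$, which proves (3.1). Each of these integrals is measurable in $\underline z$ by Tonelli's theorem. ∎

The spaces $\mathcal H$ and $\mathcal H^B$ have the same maps $V$ by Lemma 3.3(c). Under (4), they have the same maps $U$ by (3.1). In view of (2.1), only the equivalence of (4) and (5) remains to be proved.

### (4)⇔(5)

The first step is a Borel form of the compactness theorem for spaces of finite VC dimension.

**Theorem 3.5.** *Let $\mathcal K$ be a closed hypothesis space of finite VC dimension such that every $T_k(\mathcal K)$ is coanalytic. Let $S$ be a standard Borel space, and let $P\subseteq S\times Z$ be a Borel set each of whose sections $P_s$ lies in the graph of a member of $\mathcal K$. Then there is a Borel map $\Phi\colon S\times X\to\{0,1\}$ with $\Phi_s\in\mathcal K$ and $P_s\subseteq\Gamma(\Phi_s)$ for every $s\in S$.*

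The members of $\mathcal K$ are not assumed to be Borel. We fix $\mathcal K$ and $S$ until the theorem is proved. Call a set $P\subseteq S\times Z$ **consistent** if each $P_s$ lies in the graph of a member of $\mathcal K$. By compactness of $\mathcal K$, this means that $(P_s)^k\subseteq T_k(\mathcal K)$ for all $s$ and $k$. In particular, the union of a chain of consistent sets is consistent.

**Lemma 3.6.** *Every consistent analytic set $P$ is contained in a consistent Borel set.*

*Proof.* Fix $k$. Call a tuple $(A_1,\dots,A_k)$ of analytic subsets of $S\times Z$ *safe* if $(A_1)_s\times\dots\times(A_k)_s\subseteq T_k(\mathcal K)$ for all $s$. Given a safe tuple and $j\in[k]$, consider the set of all $(s,z_j)$ for which there are $z_l\in(A_l)_s$, $l\ne j$, with $(z_1,\dots,z_k)\notin T_k(\mathcal K)$. This set is analytic and disjoint from $A_j$. By Fact 2.5(c), we can replace $A_j$ by a Borel superset and keep the tuple safe.

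Start from $(P,\dots,P)$, do this for each $j$ in turn, and let $B_k$ be the intersection of the resulting sets. Then $\bigcap_kB_k$ is Borel and consistent, and it contains $P$. ∎

The next lemma is the only place where the proof of Theorem 3.5 uses finite VC dimension. It is a variant of the category arguments in [4].

**Lemma 3.7.** *Let $\Omega$ be a non-empty Polish space, let $f\colon\Omega\to X$ be Borel, and let $h\in\mathcal K$. Then $h\circ f$ is constant on a comeager subset of some non-empty open set.*

*Proof.* Otherwise both sets $B_i=(h\circ f)^{-1}(\{i\})$ are non-meager in every non-empty open set. Let $n=\mathrm{vc}(\mathcal K)+1$. For $\eta\in\{0,1\}^n$, the coanalytic set
$$C_\eta=\{\underline u\in\Omega^n\mid ((f(u_j),\eta_j))_{j\le n}\in T_n(\mathcal K)\}$$
contains $B_{\eta_1}\times\dots\times B_{\eta_n}$. By Fact 2.5(a) it is non-meager in every non-empty open set, so by Fact 2.5(b) it is comeager. Choose $\underline u\in\bigcap_\eta C_\eta$. Then $\mathcal K$ realizes every labeling of $f(u_1),\dots,f(u_n)$. These $n$ points are thus distinct and shattered, a contradiction. ∎

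We will enlarge $P$ by transfinite recursion. To make the recursion stop, we only label sets that have a finite description of the following kind. Fix Polish topologies on $S$ and $X$ inducing their Borel structures, and fix complete metrics and countable bases for $S$, $X$ and $\mathcal N$.

Let $P$ be a consistent Borel set, let $i\in\{0,1\}$ and let $k\ge1$. A tuple $(s,x_1,\dots,x_k)\in S\times X^k$ is an **$i$-obstruction** for $P$ if $P_s\cup\{(x_1,i),\dots,(x_k,i)\}$ lies in the graph of no member of $\mathcal K$. This is always witnessed by a finite subset of $P_s$, so these tuples form an analytic set.

An **edge map** for $P$ is a continuous map $e\colon\mathcal N\to S\times X^k$, for some $k$, together with a *color* $i$, such that all values of $e$ are $i$-obstructions. A set $\mathcal E$ of edge maps for $P$ is **complete** if, for both $i$, every $i$-obstruction is a value of a member of $\mathcal E$ of color $i$. Countable complete sets exist.

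A **scheme** of length $n\ge0$ over $\mathcal E$ is a sequence $(e_1,t_1),\dots,(e_n,t_n)$. Here $e_j\in\mathcal E$ maps into $S\times X^{k_j}$, and $t_j\in[k_1]\times\dots\times[k_{j-1}]$. The *vertices* of the scheme are the words in $[k_1]\times\dots\times[k_n]$. Its *edges* are the pairs $(j,u)$ with $j\in[n]$ and $u\in[k_{j+1}]\times\dots\times[k_n]$.

A **copy** of the scheme in a set $N\subseteq S\times X$ is a triple $(s,f,g)$ such that $s\in S$, the map $f$ sends vertices to $N_s$, the map $g$ sends edges to $\mathcal N$, and
$$e_j(g(j,u))=\big(s,\ f(t_j1u),\ \dots,\ f(t_jk_ju)\big)\quad\text{for every edge }(j,u).\tag{3.2}$$
Juxtaposition denotes concatenation of words.

An **approximation** $\mathbf a$ over $\mathcal E$ consists of a scheme, a basic open subset of $S$, a basic open subset of $X$ for each vertex, and a basic open subset of $\mathcal N$ for each edge. A copy *fits* $\mathbf a$ if $s$ and all values of $f$ and $g$ lie in the respective open sets. For a vertex $t$, let
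$$A(\mathbf a,t,N)=\{(s,f(t))\mid (s,f,g)\text{ is a copy in }N\text{ that fits }\mathbf a\}.$$
This is a subset of $N$ that increases with $N$, and it is analytic when $N$ is Borel. If $\mathcal E$ is countable, then there are only countably many pairs $(\mathbf a,t)$.

**Lemma 3.8.** *Let $P$ be a consistent Borel set, let $\mathcal E$ be complete for $P$, and let $N\subseteq S\times X$ be non-empty. Then there are an approximation $\mathbf a$ over $\mathcal E$, a vertex $t$ and $i\in\{0,1\}$ such that $A=A(\mathbf a,t,N)$ is non-empty and $P\cup(A\times\{i\})$ is consistent.*

*Proof.* Suppose not. We construct approximations $\mathbf a_n$ of length $n$, each with a fitting copy in $N$. A copy of the empty scheme is just a point of $N$, so $\mathbf a_0$ exists.

Given $\mathbf a_n$, take any vertex $t$ and any color $i$. By assumption, $P\cup(A(\mathbf a_n,t,N)\times\{i\})$ is inconsistent. So there is an $i$-obstruction $(s,x_1,\dots,x_k)$ with $(s,x_b)\in A(\mathbf a_n,t,N)$ for all $b\in[k]$. Write it as $e(w)$, where $e\in\mathcal E$ has color $i$. For each $b$, choose a copy $(s,f_b,g_b)$ in $N$ that fits $\mathbf a_n$ and has $f_b(t)=x_b$. Append $(e_{n+1},t_{n+1})=(e,t)$ to the scheme and put
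$$f(vb)=f_b(v),\qquad g(j,ub)=g_b(j,u),\qquad g(n+1,\emptyset)=w.$$
Then $(s,f,g)$ is a copy in $N$ of the longer scheme.

Let $\mathbf a_{n+1}$ consist of this scheme and of basic neighborhoods, of diameter at most $2^{-n}$, of the points of this copy. We choose them so that the closures of the sets attached to $s$, $vb$ and $(j,ub)$ lie in the sets that $\mathbf a_n$ attaches to $s$, $v$ and $(j,u)$, respectively.

The pair $(t,i)$ was arbitrary, and each stage creates finitely many vertices. Treating all pairs in a queue, we can therefore arrange:

(∗) For every vertex $t$ of any $\mathbf a_n$ and every $i$, there is $j$ such that $t_j$ extends $t$ and $e_j$ has color $i$.

Let $\Omega=\prod_j[k_j]$. The chosen subsets of $S$ shrink to a point $s$. For $v\in\Omega$, the sets attached to the initial segments of $v$ shrink to a point $f(v)$, and the map $f\colon\Omega\to X$ is continuous. In the same way we obtain a point $g(j,u)\in\mathcal N$ for every $j$ and every $u\in\prod_{l>j}[k_l]$. Each $\mathbf a_n$ has a fitting copy and each $e_j$ is continuous, so (3.2) also holds for these limits.

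Choose $h\in\mathcal K$ with $P_s\subseteq\Gamma(h)$. By Lemma 3.7, there are a word $t$ and a color $i$ such that $h\circ f=i$ on a comeager subset of the cylinder determined by $t$. Take $j$ as in (∗). The finitely many maps $u\mapsto t_jbu$ are homeomorphisms onto open subsets of this cylinder. Hence some $u$ satisfies $h(f(t_jbu))=i$ for all $b\in[k_j]$. By (3.2), the tuple $e_j(g(j,u))$ is then not an $i$-obstruction, a contradiction. ∎

*Proof of Theorem 3.5.* We define an increasing sequence $(P^\alpha)_{\alpha<\omega_1}$ of consistent Borel sets, starting with $P^0=P$ and taking unions at limits. Once $P^\alpha$ is defined, fix a countable complete set $\mathcal E_\alpha$ of edge maps for it, and let
$$N^\alpha=\{(s,x)\mid (s,x,0)\notin P^\alpha\text{ and }(s,x,1)\notin P^\alpha\}.$$

Let $\lambda$ be a limit ordinal with $N^\lambda\ne\emptyset$. Since obstructions have finite witnesses, $\mathcal E_{<\lambda}=\bigcup_{\alpha<\lambda}\mathcal E_\alpha$ is complete for $P^\lambda$. Apply Lemma 3.8 to $P^\lambda$, $\mathcal E_{<\lambda}$ and $N^\lambda$ to obtain $\mathbf a_\lambda$, $t_\lambda$ and $i_\lambda$. By Lemma 3.6, choose a consistent Borel set
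$$P^{\lambda+1}\supseteq P^\lambda\cup\big(A(\mathbf a_\lambda,t_\lambda,N^\lambda)\times\{i_\lambda\}\big).$$
In all other cases let $P^{\alpha+1}=P^\alpha$.

Suppose that $N^\lambda\neq\emptyset$ for every limit $\lambda<\omega_1$. Each $\mathbf a_\lambda$ involves finitely many edge maps, so it is an approximation over $\mathcal E_{<\beta}$ for some $\beta<\lambda$. By Fodor's lemma, one $\beta$ serves for uncountably many $\lambda$. Thus there are limits $\lambda<\mu$ at which the same pair $(\mathbf a,t)$ is chosen. Then
$$\emptyset\ne A(\mathbf a,t,N^\mu)\subseteq A(\mathbf a,t,N^\lambda)\cap N^\mu.$$
The right-hand side is empty, because every point of $A(\mathbf a,t,N^\lambda)$ is labeled in $P^{\lambda+1}$. This is a contradiction.

Hence $N^\lambda=\emptyset$ for some $\lambda$. Every section of the Borel set $P^\lambda$ is then the graph of a member of $\mathcal K$, and $P^\lambda$ is the graph of the required map $\Phi$. ∎

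Theorem 3.5 will give a permissible family that is dense in $\overline{\mathcal H^\pm}$. This family may miss the hypotheses of $\mathcal H$ itself. The second step recovers them by means of a covering property.

For the initial segments of a Borel linear order, this property is the known fact that the order has countable cofinality (Harrington and Shelah [10]; see also [9]). It fails without the Borel assumption: Bays, Ben-Neria, Kaplan and Simon [2, Theorem 3.8] construct a cofinal family of finite subsets of $\omega_1$ of VC dimension two.

**Proposition 3.9.** *Let $W$ be a standard Borel space, and let $R\subseteq W\times X$ be a Borel set whose sections form a family of finite VC dimension. If every finite subset of $X$ lies in some $R_w$, then countably many sets $R_w$ cover $X$.*

*Proof.* Pulling back along Borel surjections, we may assume that $W=X=2^{\mathbb N}$. We use forcing over the ground model $\mathbf V$, and we interpret $R$ in generic extensions by a fixed Borel code. Suppose that the conclusion fails. For suitable integers $n_k$ ($k\in\mathbb N$) and $n_*$, the following statements hold.

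(a) Every finite subset of $X$ lies in some $R_w$.

(b) No countable family of sections covers $X$.

(c) There are no tuples $\underline x_1,\dots,\underline x_{n_k}\in X^k$ and parameters $w_I$, $I\subseteq[n_k]$, such that $\underline x_j\in(R_{w_I})^k\Leftrightarrow j\in I$.

(d) There are no parameters $w_1,\dots,w_{n_*}$ and points $x_I$, $I\subseteq[n_*]$, such that $x_I\in R_{w_j}\Leftrightarrow j\notin I$.

Here (c) and (d) come from the two parts of Fact 2.4. All four statements are $\boldsymbol\Pi^1_2$, so they hold in every generic extension.

A *virtual parameter* is a triple $\tau=(Q,q,\dot w)\in\mathbf V$, where $Q$ is a forcing notion, $q\in Q$, and $\dot w$ is a $Q$-name for an element of $W$. We say that $\tau$ *covers* a point $x\in\mathbf V[G]$ if, in $\mathbf V[G]$, the condition $q$ forces $x\in R_{\dot w}$. The first claim is the counting argument of Stern [24].

**Claim (1).** *There is a set $\Theta$ of virtual parameters such that every virtual parameter covers, in all generic extensions, the same points as some member of $\Theta$.*

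*Proof of Claim (1).* Let $\mathsf L_0$ consist of the propositional atoms "$x(l)=1$" for $l\in\mathbb N$. For $\alpha>0$, let $\mathsf L_\alpha$ consist of the formulas of earlier levels, their negations, and the conjunctions of arbitrary sets of them. Then $\mathsf L=\bigcup_{\alpha<\omega_1}\mathsf L_\alpha$ is a set.

Fix $Q$ and $\dot w$. By recursion on a Borel code $B$ for a subset of $W\times X$, define formulas $\theta_{B,q}$ for $q\in Q$. If $B$ is $\{x(l)=1\}$, take the corresponding atom. If $B$ is $\{w(l)=1\}$, take the empty conjunction when $q\Vdash\dot w(l)=1$, and its negation otherwise. Finally, put
$$\theta_{\bigcap_lB_l,\,q}=\bigwedge_l\theta_{B_l,q},\qquad \theta_{B^c,\,q}=\bigwedge_{q'\le q}\neg\theta_{B,q'}.$$
By induction on $B$, all formulas $\theta_{B,q}$ with $q\in Q$ lie in a single $\mathsf L_\alpha$ with $\alpha<\omega_1$. The same induction shows that, in every generic extension, a point $x$ satisfies $\theta_{B,q}$ if and only if $q\Vdash(\dot w,x)\in B$.

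The points covered by $(Q,q,\dot w)$ thus depend only on $\theta_{R,q}\in\mathsf L$. Let $\Theta$ contain one virtual parameter for each formula that occurs in this way. ◇

For a product generic $G_1\times\dots\times G_n$ and $I\subseteq[n]$, we write $G_I=\prod_{j\in I}G_j$.

**Claim (2).** *In every generic extension, all points of any finite subset of $X$ are covered by a single member of $\Theta$.*

*Proof of Claim (2).* Otherwise, after restricting below a condition, some forcing $Q$ has a name for a $k$-tuple that is forced to be covered by no member of $\Theta$. Let $n=n_k$, let $G_1\times\dots\times G_n$ be generic for $Q^n$, and let $\underline x_j\in\mathbf V[G_j]$ be the value of this name. For each $I\subseteq[n]$, use (a) in $\mathbf V[G_I]$ to choose $w_I\in\mathbf V[G_I]$ with $\underline x_j\in(R_{w_I})^k$ for all $j\in I$. Let $\dot w_I\in\mathbf V$ be a $Q^I$-name for $w_I$.

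Suppose that $\underline x_j\in(R_{w_I})^k$ for some $j\notin I$. As $G_I$ is generic over $\mathbf V[G_j]$, some $q\in G_I$ forces this over $\mathbf V[G_j]$. Then $(Q^I,q,\dot w_I)$ covers $\underline x_j$, and by Claim (1) so does a member of $\Theta$. This is impossible. Hence $\underline x_j\in(R_{w_I})^k$ exactly when $j\in I$, which contradicts (c). ◇

Let $Q_*$ be the finite support product of the forcings $\{q'\in Q\mid q'\le q\}$, for $(Q,q,\dot w)\in\Theta$, and of a forcing that makes $\Theta$ countable. A $Q_*$-generic $G$ evaluates each of the names $\dot w$. The set $W_G$ of their values is countable in $\mathbf V[G]$.

Let $n=n_*$, and let $G_1\times\dots\times G_n$ be generic for $Q_*^n$. For each $I\subseteq[n]$, use (b) in $\mathbf V[G_I]$ to choose $x_I\in\mathbf V[G_I]$ such that
$$x_I\notin R_w\quad\text{for all }j\in I\text{ and }w\in W_{G_j}.\tag{3.3}$$
Fix $j$. The finite set $\{x_I\mid j\notin I\}$ belongs to $\mathbf V[G_{[n]\setminus\{j\}}]$, where it is covered by some $\tau\in\Theta$. Since $G_j$ is generic over this model, the value $w_j\in W_{G_j}$ of the name in $\tau$ satisfies $x_I\in R_{w_j}$ whenever $j\notin I$. Together with (3.3), this contradicts (d). ∎

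**Theorem 3.10.** *Let $\mathcal F$ be a permissible hypothesis space of finite VC dimension. Then the Borel functions in $\overline{\mathcal F}$ are exactly the pointwise limits of sequences from $\mathcal F$, and they form a permissible space.*

*Proof.* Let $\Phi\colon W\times X\to\{0,1\}$ parametrize $\mathcal F$, and let $n=2^{\mathrm{vc}(\mathcal F)+1}$. For $\eta\in\{0,1\}^n$, let
$$A_\eta=\{\underline w\in W^n\mid \text{some }x\in X\text{ satisfies }\Phi_{w_j}(x)=\eta_j\text{ for all }j\in[n]\}.$$
These sets are analytic, and their intersection is empty by Fact 2.4. By Fact 2.5(c), they have Borel supersets $B_\eta$ with empty intersection. Let $W^*\subseteq W^{\mathbb N}$ be the Borel set of sequences $(w_l)$ for which there is $\eta$ with
$$(w_{l_1},\dots,w_{l_n})\notin B_\eta\quad\text{for all }l_1<\dots<l_n.$$
By Ramsey's theorem, every sequence in $W$ has a subsequence in $W^*$.

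If $(w_l)\in W^*$, then $\Phi_{w_l}$ converges pointwise. Indeed, a point at which both values occur infinitely often would put some $(w_{l_1},\dots,w_{l_n})$ into $A_\eta$, for every $\eta$. Consequently the Borel map
$$W^*\times X\to\{0,1\},\qquad ((w_l),x)\mapsto\lim_l\Phi_{w_l}(x)$$
parametrizes the set of all pointwise limits of sequences from $\mathcal F$. These limits are Borel members of $\overline{\mathcal F}$. We have also shown that every sequence in $\mathcal F$ has a convergent subsequence.

Conversely, let $h\in\overline{\mathcal F}$ be Borel. For $k\in\mathbb N$, consider the Borel set
$$R=\{(w,\underline x)\in W\times X^k\mid \Phi_w(x_j)=h(x_j)\text{ for all }j\in[k]\}.$$
Its sections have at most $\pi_{\mathcal F}(km)$ traces on any $m$ tuples, so they have finite VC dimension. Every finite subset of $X^k$ lies in a section, because $h\in\overline{\mathcal F}$. By Proposition 3.9, countably many sections cover $X^k$. Collecting their parameters for all $k$ gives a countable $\mathcal F_0\subseteq\mathcal F$ with $h\in\overline{\mathcal F_0}$. By Fact 2.6, the function $h$ is the limit of a sequence from $\mathcal F_0$. ∎

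*Proof of (4)⇔(5).* Assume (4), and let $\mathcal K=\overline{\mathcal H^\pm}$. The disjoint union $S=\bigcup_mT_m(\mathcal K)$ is a standard Borel space. Apply Theorem 3.5 to
$$P=\{(s,z)\in S\times Z\mid z\text{ is an entry of }s\}.$$
We obtain a permissible space $\mathcal F=\{\Phi_s\mid s\in S\}\subseteq\mathcal K$ in which $\Phi_s$ realizes the sample $s$. Thus $\overline{\mathcal F}=\mathcal K$, and $\mathcal H^B$ is permissible by Theorem 3.10.

Add $S$ as a disjoint summand to the parameter space of $\mathcal H^B$. Given $\underline z\in Z^m$, let $\mathcal A(\underline z)\in T_m(\mathcal K)$ be obtained by changing as few labels of $\underline z$ as possible, with ties broken lexicographically. The map $\mathcal A$ is Borel by (4), and $\Phi_{\mathcal A(\underline z)}$ minimizes the sample error over $\mathcal K$. This proves (5).

Conversely, under (5) the set
$$T_m(\mathcal H^\pm)=T_m(\mathcal H^B)=\{\underline z\in Z^m\mid\widehat{\mathrm{er}}_{\underline z}(\Phi_{\mathcal A(\underline z)})=0\}$$
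is Borel. This completes the proof of Theorem 3.1. ∎

### A single sample size

If the permissible space may have more realizable samples than $\mathcal H^\pm$, then one of the infinitely many conditions in Definition 2.1 is enough. We use Fact 2.7 in the manner of Chernikov and Simon [6].

**Theorem 3.11.** *Let $\mathcal H$ be a hypothesis space of Borel functions with $d=\mathrm{vc}(\mathcal H)<\infty$. If $V(\mathcal H,m)$ is Borel for one $m\ge2d+2$, then $\mathcal H$ is contained in a permissible hypothesis space of finite VC dimension.*

*Proof.* Let $r=2d+2$. The set $T=T_{2r}(\mathcal H^\pm)$ is Borel by Lemma 3.3. Put
$$\mathcal K=\{h\in\{0,1\}^X\mid\Gamma(h)^{2r}\subseteq T\}.$$
This space is closed, contains $\mathcal H^\pm$, and satisfies $T_{2r}(\mathcal K)=T$. By (2.1), it follows that $\mathrm{vc}(\mathcal K)\le r-1$.

By compactness, a sample is not realizable in $\mathcal K$ exactly when its instances lie in a finite set on which every labeling that agrees with the sample contains a $2r$-tuple outside $T$. Hence each $T_k(\mathcal K)$ is coanalytic. Theorem 3.5, applied as above but with $S=T$, gives a permissible space $\mathcal F\subseteq\mathcal K$ with $T_{2r}(\mathcal F)=T$.

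On the ground set $\mathcal F$, consider the sets $\mathcal F_{x,x'}=\{f\in\mathcal F\mid f(x)\ne f(x')\}$. Any $n$ of them divide $\mathcal F$ into at most $\pi_{\mathcal F}(2n)=O(n^{r-1})$ cells. Let $N$ be given by Fact 2.7.

Let $h\in\mathcal H$, and let $C\subseteq X$ be finite. Any $r$ of the sets $\mathcal F_{x,x'}$ with $x,x'\in C$ and $h(x)\ne h(x')$ have a common member, since $h$ agrees on any $2r$ points with some $f\in\mathcal F$. So there are $f_1,\dots,f_N\in\mathcal F$ such that every pair in $C$ separated by $h$ is separated by some $f_j$. Equivalently, $h$ agrees on $C$ with $\beta(f_1,\dots,f_N)$ for some $\beta\colon\{0,1\}^N\to\{0,1\}$.

Let $\mathcal F'$ be the space of all functions $\beta(f_1,\dots,f_N)$ with $f_j\in\mathcal F$. It is permissible, and it has finite VC dimension because $\pi_{\mathcal F'}\le2^{2^N}\pi_{\mathcal F}^N$. We have shown that $\mathcal H\subseteq\overline{\mathcal F'}$. Now apply Theorem 3.10 to $\mathcal F'$. ∎

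The sample size in Theorem 3.11 has to grow linearly with $d$ (Example A.3).

## 4 Connections to Model Theory

Let $\mathcal M$ be a first-order structure whose domain $M$ is a standard Borel space. For a formula $\varphi(x_1,\dots,x_n;p_1,\dots,p_\ell)$ and a non-empty definable set $X\subseteq M^n$, let $\mathcal H^\varphi_X$ consist of the indicator functions on $X$ of the sets $\varphi(\mathcal M;\underline w)$ with $\underline w\in M^\ell$. If $\varphi$ has NIP, then this space has finite VC dimension [16, Lemma 4.4].

**Theorem 4.1.** *Suppose that all sets definable over $\mathcal M$ are Borel and that $\varphi$ has NIP. Let $\Sigma$ be any $\sigma$-algebra on $Z$ containing the Borel sets. Then $\mathcal H^\varphi_X$ is well-behaved, and hence PAC learnable, with respect to the set of all distributions on $\Sigma$. In particular, this holds for every formula over an o-minimal expansion of the real ordered field.*

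*Proof.* The graphs of the hypotheses and the sets $T_m((\mathcal H^\varphi_X)^\pm)$ are definable, and so they are Borel. By Lemma 3.3(c), each $V(\mathcal H^\varphi_X,m)$ is Borel and hence $\Sigma^{2m}$-measurable. Proposition 3.4 gives the measurability of all maps $U$. PAC learnability follows from [16, Theorem 3.3]. Over an o-minimal expansion of the reals, all formulas have NIP and all definable sets are Borel [16, §4]. ∎

**Remark 4.2.** In [16, Theorem 4.7], the spaces $(Z^m,\Sigma^m,\mathbb D^m)$ are assumed to be complete. For uncountable $X$, this forces $\Sigma$ to be the full power set. Indeed, some singleton $\{z\}$ is null, so $\{z\}\times A\in\Sigma^2$ for every $A\subseteq Z$, and thus $A\in\Sigma$.

Theorem 4.1 covers the Borel $\sigma$-algebra. It answers [16, Question 5.2] negatively, together with the extensions listed after that question. Learnability alone can also be derived from the universal measurability of analytic sets (cf. [8, 21]). The new point is that $U$ is measurable without completion. ⋄

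A set is **externally $\varphi$-definable** if it has the form $\varphi(\mathcal M';\underline w)\cap M^n$, where $\underline w$ lies in an elementary extension $\mathcal M'$ of $\mathcal M$. By compactness, the indicator functions of these sets form the closure of $\mathcal H^\varphi_{M^n}$. Theorem 3.10 therefore has the following consequence.

**Corollary 4.3.** *Suppose that $\varphi$ has NIP and defines a Borel subset of $M^{n+\ell}$. An externally $\varphi$-definable set is Borel if and only if it is the pointwise limit of a sequence of sets $\varphi(\mathcal M;\underline w_l)$ with $\underline w_l\in M^\ell$. The Borel externally $\varphi$-definable sets are exactly the sections of a single Borel set.*

Over o-minimal expansions of the reals, externally definable sets are definable, by Marker and Steinhorn [17]. For types that are finitely satisfiable in a countable set, approximation by a sequence is due to Simon [23, Lemma 2.13]. Corollary 4.3 replaces this countability assumption by Borel measurability, which cannot be omitted (Example A.4).

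## 5 Further Work

Suppose that $\mathcal H$ lies in a permissible space of VC dimension less than $n$. By Fact 2.5(c), there is then a Borel map $c\colon X^n\to\{0,1\}^n$ with $c(\underline x)\ne(h(x_1),\dots,h(x_n))$ for all $\underline x\in X^n$ and $h\in\mathcal H$. We do not know whether the converse holds.

**Question 5.1.** If a hypothesis space of Borel functions admits such a map $c$, is it contained in a permissible space of finite VC dimension?

The proof of Theorem 3.11 does not apply here, because the samples realizable by functions avoiding $c$ are only known to form a coanalytic set. That proof may also increase the VC dimension considerably.

**Question 5.2.** Can the permissible space in Theorem 3.11 be chosen to have VC dimension $O(d)$? What is the least sample size, as a function of $d$, for which the theorem holds?

## References

[1] P. Assouad, 'Densité et dimension', *Ann. Inst. Fourier* **33** (1983) 233–282.

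[2] M. Bays, O. Ben-Neria, I. Kaplan and P. Simon, 'On large externally definable sets in NIP', *J. Inst. Math. Jussieu* **23** (2024) 2159–2173.

[3] A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth, 'Learnability and the Vapnik–Chervonenkis dimension', *J. Assoc. Comput. Mach.* **36** (1989) 929–965.

[4] J. Bourgain, D. H. Fremlin and M. Talagrand, 'Pointwise compact sets of Baire-measurable functions', *Amer. J. Math.* **100** (1978) 845–886.

[5] M. J. de Arruda Campos, G. Fernandes and V. de Oliveira Rodrigues, 'A Borel concept class of VC dimension one with a non-PAC consistent learner in ZFC', arXiv:2608.30246 (2026).

[6] A. Chernikov and P. Simon, 'Externally definable sets and dependent pairs II', *Trans. Amer. Math. Soc.* **367** (2015) 5217–5235.

[7] R. M. Dudley, 'A course on empirical processes', Lect. Notes Math. 1097 (Springer, 1984) 1–142.

[8] D. Gupta, 'Null measurability at the symmetrization interface in VC learning', arXiv:2604.25028 (2026).

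[9] L. Harrington, D. Marker and S. Shelah, 'Borel orderings', *Trans. Amer. Math. Soc.* **310** (1988) 293–302.

[10] L. Harrington and S. Shelah, 'Counting equivalence classes for co-κ-Souslin equivalence relations', *Logic Colloquium '80* (North-Holland, 1982) 147–152.

[11] E. Hrushovski and A. Pillay, 'On NIP and invariant measures', *J. Eur. Math. Soc.* **13** (2011) 1005–1061.

[12] T. Jech, *Set Theory*, 3rd edn. (Springer, 2003).

[13] M. Karpinski and A. Macintyre, 'Approximating volumes and integrals in o-minimal and p-minimal theories', *Quad. Mat.* **6** (2000) 149–177.

[14] A. S. Kechris, *Classical Descriptive Set Theory* (Springer, 1995).

[15] A. S. Kechris, S. Solecki and S. Todorcevic, 'Borel chromatic numbers', *Adv. Math.* **141** (1999) 1–44.

[16] L. S. Krapp and L. Wirth, 'Measurability in the Fundamental Theorem of Statistical Learning' (with an appendix by L. Wirth), arXiv:2410.10243 (2024).

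[17] D. Marker and C. Steinhorn, 'Definable types in o-minimal theories', *J. Symb. Log.* **59** (1994) 185–198.

[18] J. Matoušek, 'Bounded VC-dimension implies a fractional Helly theorem', *Discrete Comput. Geom.* **31** (2004) 251–255.

[19] B. D. Miller, 'The graph-theoretic approach to descriptive set theory', *Bull. Symb. Log.* **18** (2012) 554–575.

[20] V. Pestov, 'PAC learnability versus VC dimension: a footnote to a basic result of statistical learning', *Proc. IJCNN 2011*, 1141–1145.

[21] D. Pollard, *Convergence of Stochastic Processes* (Springer, 1984).

[22] N. Sauer, 'On the density of families of sets', *J. Comb. Theory, Ser. A* **13** (1972) 145–147.

[23] P. Simon, 'Rosenthal compacta and NIP formulas', *Fund. Math.* **231** (2015) 81–92.

[24] J. Stern, 'On Lusin's restricted continuum problem', *Ann. of Math.* **120** (1984) 7–37.

[25] V. N. Vapnik and A. Ya. Chervonenkis, 'On the uniform convergence of relative frequencies of events to their probabilities', *Theory Probab. Appl.* **16** (1971) 264–280.

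## A Appendix: Examples

**Example A.1** (Limits and complements are needed). Let $A\subseteq\mathbb R$ be a non-analytic set containing $\mathbb Q$.

(a) The space $\{\mathbf 1_{(-\infty,w]}\mid w\in A\}$ has the same realizable samples as the space of all thresholds, so it is well-behaved by Theorem 3.1. It is not permissible: for any parametrization $\Phi$, the Borel map $v\mapsto\sup\{q\in\mathbb Q\mid\Phi(v,q)=1\}$ would have range $A$.

(b) Let $\mathcal H=\{\mathbf 1_{\{w\}}\mid w\in A\}\cup\{\mathbf 1_{\mathbb R\setminus\{w\}}\mid w\notin A\}$. Then $\mathcal H^\pm$ consists of the indicator functions of all singletons and their complements, so $\mathcal H$ is well-behaved. The sample $((w,1),(w+1,0),(w+2,0))$ is realizable in $\mathcal H$ exactly when $w\in A$. Thus $T_3(\mathcal H)$ is not analytic, and no permissible space has the same realizable samples as $\mathcal H$. ⋄

**Example A.2** (Finite VC dimension is needed).

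(a) Let $\mathcal H$ consist of all Borel functions $\mathbb R\to\{0,1\}$. For any finite Borel measure, each Borel set can be approximated by sets from the countable algebra generated by the rational intervals. Apply this to the marginal of $\mathbb D$ plus unit masses at the sample points. It follows that $U$ and $V$ are suprema over this countable algebra, so $\mathcal H$ is well-behaved. It lies in no permissible space, since the sections of a Borel set have bounded Borel rank.

(b) Let $A\subseteq[2,3]$ be non-Borel. Let $\mathcal H$ consist of the indicator functions of all finite subsets of $\mathbb R$ and of the sets $[0,\frac12]\cup\{w\}$ with $w\in A$. Every sample without contradictory labels is realizable, so (4) holds. Let $\mathbb D$ draw $x$ uniformly from $[0,1]$ and label it $1$ exactly when $x>\frac12$. The finite sets have true error $\frac12$, and the other sets have true error $1$. For $w\in[2,3]$, we thus have $U((w,1),\dots,(w,1))=1$ if and only if $w\in A$. Hence $U$ is not Borel at any sample size. ⋄

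**Example A.3** (The sample size must grow linearly). Choose pairwise disjoint Borel sets $B_\alpha\subseteq\mathbb R^2$, $\alpha<\omega_1$, of unbounded Borel rank, for instance on distinct vertical lines. Fix $m$. Let $\mathcal H$ consist of the indicator functions of these sets and of all sets with at most $2m$ points.

If a set $C$ of size $2m+2$ were shattered, then $C$ and $C$ minus a point would be traces of two distinct intersecting sets $B_\alpha$, which is impossible. So $\mathrm{vc}(\mathcal H)\le2m+1$. Every sample of size $2m$ without contradictory labels is realizable, so $V(\mathcal H,m)$ is Borel. Since its members have unbounded Borel rank, $\mathcal H$ lies in no permissible space. ⋄

**Example A.4** (The closure can contain non-Borel functions). Fix a homeomorphism $2^{\mathbb N}\cong(2^{\mathbb N})^{\mathbb N}\times2^{\mathbb N}$, and let $y=((c_l)_l,b)$ code the countable set $E(y)=\{c_l\mid b(l)=1\}$. Every countable subset of $2^{\mathbb N}$ has uncountably many codes. Write $x\preceq y$ if $x\in E(y)\cup\{y\}$.

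Let $X$ be the Borel set of all $y$ such that every $v\preceq y$ has the following two properties: $E(x)\subseteq E(v)$ for all $x\in E(v)$, and any two members of $E(v)$ are $\preceq$-comparable. On $X$, the relation $\preceq$ is a Borel quasi-order, and each set $\{x\mid x\preceq y\}$ is a countable chain in $X$. Let $h_y$ be its indicator function, and let $\mathcal H=\{0\}\cup\{h_y\mid y\in X\}$.

This space is permissible. Its VC dimension is one, because two points in the support of some $h_y$ are comparable and so are not shattered. A realizable sample with a positive label is realized by $h_x$, where $x$ is a greatest positively labeled instance. Hence the realizable samples form Borel sets, and $\mathcal H$ is well-behaved.

Recursively choose distinct codes $y_\alpha$, $\alpha<\omega_1$, with $E(y_\alpha)=\{y_\beta\mid\beta<\alpha\}$. They belong to $X$, and the net $(h_{y_\alpha})$ converges pointwise to the indicator function $h$ of $\{y_\alpha\mid\alpha<\omega_1\}$. The support of $h$ is uncountable, so $h$ is not the limit of a sequence from $\mathcal H$. By Theorem 3.10, the function $h\in\overline{\mathcal H}$ is not Borel. ⋄
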